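\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Big\lVert #1\Big\rVert}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dlyap}{\mathsf{dlyap}}
\newcommand{\Proj}{\mathsf{Proj}}
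\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Kp}{K_{\mathrm{play}}}
\newcommand{\Ke}{K_{\mathrm{eval}}}
\newcommand{\Tm}{T_{\mathrm{mult}}}
\newcommand{\Dl}{D_{\mathrm{lin}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sU}{\mathsf{U}}

\begin{document}

\title{Sharp Sample Complexity of Least-Squares Policy Iteration\\ for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the sample complexity of least-squares policy iteration (LSPI) on the Linear Quadratic Regulator scales with dimension. For a system with $n$ states and $d\le n$ inputs, Krauth, Tu, and Recht showed that $\log(1/\varepsilon)$ rounds of $n^4+n^3/\varepsilon^2$ fresh samples yield a controller within $\varepsilon$ of the optimal one. We show that the same algorithm needs only $\log\log(1/\varepsilon)$ rounds of $n^2/\varepsilon^2$ samples, up to logarithmic and conditioning factors. The rate persists when one trajectory is reused in every round, and a lower bound valid on every instance shows that LSPI does no better. We also prove that adaptive LSPI has regret $\Ot(nd\sqrt{T})$, where the previous bound for policy iteration was of order $T^{2/3}$. The main tool is an operator norm estimate for fixed-point equations driven by quadratic features of a Gaussian process.
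\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) is one of the few continuous control problems on which reinforcement learning algorithms can be compared quantitatively. For model-based methods the picture is fairly complete: certainty equivalence is efficient \cite{mania19}, and its regret is optimal in both the horizon and the dimensions \cite{simchowitz20}. Several model-free methods are now known to have the same dependence on the accuracy or the horizon \cite{krauth19,cassel21,ju22,zhou22}. Their dependence on dimension is much less clear, although this is where the two families are expected to differ \cite{tu19}.

This paper settles the dependence on dimension for least-squares policy iteration (LSPI) \cite{lagoudakis03}, which alternates between estimating a $Q$-function by least-squares temporal difference learning (LSTD-Q) and acting greedily. To our knowledge, the best guarantee to date is that of Krauth, Tu, and Recht \cite{krauth19}. They obtain an $\varepsilon$-accurate controller from $O(\log(1/\varepsilon))$ rollouts of length $\Ot(n^4+n^3/\varepsilon^2)$, where $n$ is the state dimension. They ask whether the $n^4$ burn-in can be reduced, whether the usual form of LSPI that reuses its data can be analyzed, and whether policy iteration can reach $\sqrt{T}$ regret.

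We improve the leading term of their bound and answer all three questions affirmatively. We show that $O(\log\log(1/\varepsilon))$ rollouts of length $\Ot(n^2/\varepsilon^2)$ suffice, and that a single reused rollout suffices as well. The gain comes from controlling the LSTD-Q error in operator norm, which is the norm that policy improvement needs. We do this as soon as the number of samples exceeds the number of parameters by logarithmic and conditioning factors. We then show that the resulting error $n/\sqrt{T}$ is attained by LSPI on every instance.

Our analysis also separates the blocks of the $Q$-function, which are learned at different speeds when the exploration noise is small. The error in the slowest block reaches the controller only after multiplication by the current controller error. As a result, the adaptive algorithm of \cite{krauth19} can explore much less than its original analysis required, and its regret drops from order $T^{2/3}$ to $\Ot(nd\sqrt{T})$.

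\section{Main Results}

We work in the setting of \cite{krauth19}. The state $x_t\in\R^n$ and the input $u_t\in\R^d$, with $d\le n$, obey
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t\:,\quad w_t\sim\cN(0,\sigma_w^2I)\:,\quad x_0\sim\cN(0,\Sigma_0)\:,
\end{align}
where $(A,B)$ is unknown. The stage cost is $c_t=x_t^\T Sx_t+u_t^\T Ru_t$ with $S,R\succ0$. The smallest long-run average cost is $J_\star$, attained by $u_t=K_\star x_t$. The learner is given a stabilizing controller $K_0$.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. For stable $L$, let $\dlyap(L,M)=\sum_{j\ge0}(L^j)^\T ML^j$. Put $z_t=(x_t,u_t)$ and
\begin{align*}
C=\diag(S,R)\:,\quad \Theta=\begin{bmatrix}A&B\end{bmatrix}\:,\quad F_K=\begin{bmatrix}I\\K\end{bmatrix}\:,\quad L_K=A+BK\:.
\end{align*}
A stabilizing $K$ has value matrix $V_K=\dlyap(L_K,F_K^\T CF_K)$ and $Q$-matrix $Q_K=C+\Theta^\T V_K\Theta$. A subscript $\star$ refers to $K_\star$. Let $\mu=\lambda_{\min}(C)$, and let $\Gamma$ be any number with
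\begin{align*}
\Gamma\ge\max\{2,\ \norm{A},\ \norm{B},\ \norm{C},\ 1/\mu,\ \norm{V_{K_0}},\ \norm{\Sigma_0}/\sigma_w^2\}\:.
\end{align*}
The letters $c,c'$ denote universal constants, $\delta\in(0,1/2]$ is a failure probability, $T\ge4$, and $N$ is the number of policy iterations. The symbol $\Ot(1)$ stands for $(\Gamma\log(NT/\delta))^{c}$, where in a hypothesis $c$ is taken sufficiently large. It hides no dependence on $n$, $d$, or the exploration noise. As in \cite{krauth19}, the dependence on conditioning is thus polynomial, but we do not track its degree.

\subsection{Least-Squares Temporal Difference Learning (LSTD-Q)}

A \emph{rollout} consists of $T$ transitions generated by the input
\begin{align*}
u_t=\Kp x_t+\eta_t\:,\quad \eta_t\sim\cN(0,\sigma_\eta^2I)\:,\quad \sigma:=\sigma_\eta/\sigma_w\in(0,1]\:.
\end{align*}
To evaluate a controller $K$, LSTD-Q solves the following linear system for a symmetric matrix $\Qh$:
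\begin{align}
\sum_{t=0}^{T-1}z_tz_t^\T\Big(z_t^\T\Qh z_t-x_{t+1}^\T\widehat{V}x_{t+1}+\sigma_w^2\tr\widehat{V}-c_t\Big)=0\:,\quad \widehat{V}=F_K^\T\Qh F_K\:. \label{eq:lstdq}
\end{align}
The pseudo-inverse is used if the system is singular. This is the estimator of \cite{krauth19} in matrix form.

\begin{thm}\label{thm:lstdq}
Let $\Kp$ and $\Ke$ be stabilizing, with value matrices of norm at most $\Gamma$. Let $\Sigma_z$ be the stationary covariance of $z_t$, let $\chi=1+\norm{\Ke-\Kp}/\sigma$, and take $N=1$. If $T\ge\Ot(1)\chi^4n^2$, then with probability at least $1-\delta$ the system \eqref{eq:lstdq} for $K=\Ke$ is nonsingular, and
\begin{align*}
\norm{\Qh-Q_{\Ke}}\le\Ot(1)\frac{n}{\sigma^2\sqrt{T}}\:,\qquad
\norm{\Sigma_z^{1/2}(\Qh-Q_{\Ke})\Sigma_z^{1/2}}\le\Ot(1)\frac{\chi^2n}{\sqrt{T}}\:.
\end{align*}
\end{thm}

Theorem~2.1 of \cite{krauth19} gives a Frobenius error of order $n^{3/2}/(\sigma^2\sqrt T)$ once $T\ge\Ot(1)n^4/\sigma^4$. Our first bound implies the same Frobenius rate, and shows that the operator norm is smaller by a factor $\sqrt n$. Our burn-in is never more than $\Ot(1)n^2/\sigma^4$. Its exponent in $n$ is optimal, because \eqref{eq:lstdq} is singular when $T<(n+d)(n+d+1)/2$.

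Theorem~\ref{thm:lstdq} is proved in Appendix~\ref{sec:lstdq}. We write $\Qh$ as the exact $Q$-matrix for a perturbed stage cost, where the perturbation solves a random fixed-point equation. A worst-case bound on this equation would need $n^3$ samples. We avoid the loss by showing that its solution is a Lipschitz function of the Gaussian noise, with constant about $\sqrt{n/T}$, and by bounding its mean through integration by parts.

\subsection{Least-Squares Policy Iteration (LSPI)}

Algorithm~\ref{alg:lspi} lists the two versions of LSPI described in \cite{krauth19}. Here $\Proj_{\mu_0}$ is the Frobenius projection onto $\{Q=Q^\T:Q\succeq\mu_0I\}$, and $G(Q)=-Q_{22}^{-1}Q_{21}$ is the greedy controller. The system is never reset. The analysis in \cite{krauth19} covers $\mathsf{LSPIv2}$ with $\mu_0=\mu$.

\begin{algorithm}[htb]
\caption{$\mathsf{LSPIv1}$ and $\mathsf{LSPIv2}$}\label{alg:lspi}
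\begin{algorithmic}[1]
\Require Controller $K_0$, iterations $N$, rollout length $T$, noise ratio $\sigma$, level $\mu_0\in(0,\mu]$.
\For{$k=0,\dots,N-1$}
\State If $k=0$, or if the version is $\mathsf{LSPIv2}$, collect a new rollout with $\Kp=K_0$.
\State Solve \eqref{eq:lstdq} with $K=K_k$ on the latest rollout to get $\Qh_k$.
\State $K_{k+1}=G(\Proj_{\mu_0}(\Qh_k))$.
\EndFor
\State \textbf{return} $K_N$.
\end{algorithmic}
\end{algorithm}

For suitable universal constants $c,c'$, define
\begin{align*}
N_0=\lceil c\,\Gamma^2\log\Gamma\rceil\:,\quad \chi=1+\frac{\norm{K_0-K_\star}}{\sigma}\:,\quad
\Upsilon=\begin{cases}1&\text{for }\mathsf{LSPIv2},\\ \min\{n,\ e^{c'\Gamma^2\log^2\Gamma}\}&\text{for }\mathsf{LSPIv1}.\end{cases}
\end{align*}
The following is our main theorem.

\begin{thm}\label{thm:lspi}
Run either version of Algorithm~\ref{alg:lspi} with $N\ge N_0$ and $T\ge\Ot(1)\Upsilon n^2/\sigma^4$. With probability at least $1-\delta$, all of $K_1,\dots,K_N$ are stabilizing and
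\begin{align}
\norm{K_N-K_\star}\le\Ot(1)\frac{n}{\sigma^2\sqrt{T}}+2^{-2^{N-N_0}}\:. \label{eq:main}
\end{align}
If $\mu_0\le\mu/2$, then on the same event
\begin{align}
\norm{K_N-K_\star}\le\Ot(1)\frac{\chi\,n}{\sigma\sqrt{T}}+2^{-2^{N-N_0}}\:. \label{eq:refined}
\end{align}
\end{thm}

In particular, for every $\varepsilon\in(0,1]$, $\mathsf{LSPIv2}$ achieves $\norm{K_N-K_\star}\le\varepsilon$ with
\begin{align*}
N=N_0+\lceil\log_2\log_2(2/\varepsilon)\rceil\:,\qquad T=\Ot(1)\frac{n^2}{\sigma^4\varepsilon^2}\:.
\end{align*}
For the same algorithm and the same conclusion, Theorem~2.2 of \cite{krauth19} takes $N$ of order $\log(1/\varepsilon)$ and $T=\Ot(1)\sigma^{-4}(n^4+n^3/\varepsilon^2)$. For $\mathsf{LSPIv1}$, $T$ is the total number of samples. Reuse of the data costs only the factor $\Upsilon$ in the burn-in, and this factor is bounded independently of the dimension.

The next theorem shows that the dependence on $n$ is a property of the algorithm.

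\begin{thm}\label{thm:lower}
Run either version of Algorithm~\ref{alg:lspi} with $\mu_0\le\mu/2$, $N\ge N_0+1+\log_2\log_2T$, and $T\ge\Ot(1)\Upsilon\chi^4n^2/\sigma^4$, where $\delta=1/20$. On every instance, with probability at least $0.9$,
\begin{align*}
\norm{K_N-K_\star}\ge\Gamma^{-c}\frac{n}{\chi\,\sigma\sqrt{T}}\:.
\end{align*}
On the instance $d=n$, $A=\Sigma_0=0$, $B=S=I$, $R=K_0=I/2$, with $\Gamma=2$, the right side can be replaced by $c'n/(\sigma^2\sqrt T)$, and any $\mu_0\le\mu$ is allowed.
\end{thm}

Thus, for $T$ in this range, \eqref{eq:main} is sharp in $n$, $\sigma$, and $T$ jointly. The bound \eqref{eq:refined} is sharp on every instance with $\norm{K_0-K_\star}\le\Gamma^c\sigma$, which always holds when $\sigma_\eta=\sigma_w$. Both statements are up to $\Ot(1)$ factors. Theorem~\ref{thm:lower} concerns LSPI only. Least-squares identification followed by certainty equivalence has error $\Ot(\sqrt{n/T})$ when $\sigma=1$ \cite{simchowitz18,mania19,simchowitz20}, so LSPI uses a factor $n$ more data than the model-based approach.

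Both theorems are proved in Appendix~\ref{sec:lspi}. Our fixed-point estimate allows nonlinear equations, so we can apply it to a whole run of $\mathsf{LSPIv1}$ at once. This is how we handle the dependence between the iterates and the data.

\subsection{LSPI for Adaptive LQR}

In the adaptive problem the learner pays for its data, and performance is measured by
\begin{align*}
\mathsf{Regret}(T)=\sum_{t=0}^{T-1}c_t-TJ_\star\:.
\end{align*}
Algorithm~\ref{alg:online} is the adaptive method of \cite{krauth19} with different parameters. The exploration variance decays like $2^{-i/2}$ in place of $2^{-i/3}$, the projection level is halved, and $N$ is the same in all epochs.

\begin{algorithm}[htb]
\caption{Adaptive LSPI}\label{alg:online}
\begin{algorithmic}[1]
\Require Controller $K^{(0)}=K_0$, iterations $N$, epoch multiplier $\Tm$.
\For{$i=0,1,2,\dots$ until $T$ steps have been played}
\State Set $T_i=\Tm2^i$ and $\sigma_i^2=2^{-i/2}$.
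\State $K^{(i+1)}=\mathsf{LSPIv2}(K^{(i)},N,T_i,\sigma_i,\mu/2)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:regret}
Let $N=\lceil c\,\Gamma^2\log\Gamma\rceil+\lceil\log_2\log_2T\rceil$ and $\Tm=\lceil(\Gamma\log(T/\delta))^{c'}n^2\rceil$ for suitable universal constants $c,c'$. With probability at least $1-\delta$, Algorithm~\ref{alg:online} satisfies
\begin{align*}
\mathsf{Regret}(T)\le\Ot(1)\,\sigma_w^2\,nd\sqrt{T}\:.
\end{align*}
\end{thm}

The proof is in Appendix~\ref{sec:adaptive}. It maintains the invariant $\norm{K^{(i)}-K_\star}\le2\Gamma\sigma_i$. Under this invariant $\chi$ is bounded, so the error in \eqref{eq:refined} scales with $1/\sigma$ and not $1/\sigma^2$. The regret bound has no additive burn-in term, and its exponent in $T$ is optimal \cite{simchowitz20}.

\section{Related Work}

Among model-based methods, Mania et al.\ \cite{mania19} analyze certainty equivalence and obtain $\sqrt T$ regret with exploration variance of order $t^{-1/2}$, the decay that we also use. Simchowitz and Foster \cite{simchowitz20} show that the optimal regret is of order $d\sqrt{nT}$. Theorem~\ref{thm:regret} is a factor $\sqrt n$ above this.

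Among model-free methods, Tu and Recht give a finite-sample analysis of LSTD \cite{tu18} and an asymptotic dimension gap between LSTD and model-based policy evaluation on a family of instances \cite{tu19}. Theorem~\ref{thm:lower} is a finite-sample counterpart for the learned controller. Variants of policy iteration were shown to have regret $T^{2/3+\varepsilon}$ in \cite{abbasi19} and $T^{2/3}$ in \cite{krauth19}. The first model-free $\sqrt T$ bound is due to Cassel and Koren \cite{cassel21}, who use policy gradients. Their bound scales as $dn^{3/2}W^2\sqrt T$, where $W$ bounds the norm of the noise, so that $W^2\ge n\sigma_w^2$. Theorem~\ref{thm:regret} is smaller by a factor $n^{3/2}$, although their updates use only observed costs while ours also use states. Actor-critic and policy gradient methods with sample complexity $\Ot(1/\epsilon)$ for cost gap $\epsilon$ appear in \cite{ju22,zhou22,li26}, under various noise models. Off-policy variants of policy iteration are also studied by Pang and Jiang \cite{pang21}, who prove convergence of an optimistic LSPI, and by Yao and Zhu \cite{yao26}, who give finite-sample bounds for continuous-time LQR from one batch.

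The deterministic part of our proof uses known ideas. Quadratic convergence of exact policy iteration is due to Hewer \cite{hewer71}. Robustness to evaluation errors is studied in \cite{krauth19,pang21}. Rodr\'iguez et al.\ \cite{rodriguez26} prove a local recursion of the form $e_{k+1}=O(e_k^2+\text{error})$, with matching lower bounds for an adversarial evaluation oracle. Our recursion \eqref{eq:local} is a version that distinguishes the blocks of the error, and our lower bound concerns the statistical error of LSTD-Q itself. For global convergence we compare policy iteration with value iteration, as in \cite{krauth19}, and use the multiplicative potential of Lincoln and Rantzer \cite{lincoln06}.

Finally, Lemma~\ref{lem:identity} is a rearrangement of the LSTD-Q error identity in \cite{abbasi19,krauth19}. The new step is Proposition~\ref{prop:key}. It follows the principle that an estimator which is insensitive to its data behaves as if it were independent of them. That principle underlies algorithmic stability \cite{bousquet02} and leave-one-out analysis \cite{elkaroui13}. Gaussian integration by parts is used for related purposes in high-dimensional regression, for example in \cite{bellec21}.

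\section{Conclusion}

Up to logarithmic and conditioning factors, LSPI needs $n^2/\varepsilon^2$ samples on LQR, with or without fresh data, and its adaptive form has $\sqrt T$ regret. We do not know whether the factor $\Upsilon$ for $\mathsf{LSPIv1}$ can be replaced by a polynomial in $\Gamma$. We also do not know whether a temporal difference method can reach the optimal regret $d\sqrt{nT}$. Our proofs use Gaussianity in an essential way, and other noise distributions would require a different argument.

\appendix

\section{Analysis for LSTD-Q}\label{sec:lstdq}

We first prove a result about Gaussian sequences and then apply it to LSTD-Q. The standard facts (F1)--(F6) are stated in Appendix~\ref{sec:facts}.

\subsection{Quadratic Features of a Gaussian Sequence}\label{sec:gauss}

Let $m\ge3$ and $T\ge m^2$. Let $y_0,\dots,y_{T-1}\in\R^m$ be a centered stationary Gaussian sequence with
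\begin{align}
\E[y_sy_t^\T]=\sC_{s-t}\:,\qquad\sC_0=I\:,\qquad\sum_{j}\norm{\sC_j}\le\kappa\:. \label{eq:mixing}
\end{align}
The stacked vector $y$ has covariance $\sC\preceq\kappa I$, and we write $y=\sC^{1/2}\omega$ with $\omega\sim\cN(0,I_{mT})$. In this subsection, $\lambda=2\kappa\log(NT/\delta)$, and $a\lesssim b$ means $a\le\lambda^cb$.

Let $\cP$ be the space of polynomials $f(y)=\alpha_f+y^\T M_fy-\tr M_f$ on $\R^m$ with $M_f$ symmetric. We give it the inner product of $L^2(\cN(0,I))$, and a second norm:
\begin{align*}
\norm{f}_2^2=\alpha_f^2+2\norm{M_f}_F^2\:,\qquad \tn{f}=\max\{\norm{M_f},|\alpha_f|/\sqrt m\}\:,\qquad\cB=\{f:\tn{f}\le1\}\:.
\end{align*}
Then $\tn f\le\norm f_2\le\sqrt{3m}\,\tn f$. Let $\varphi(y)\in\cP$ have $\alpha=1$ and $M=\frac12(yy^\T-I)$, so that $\ip{\varphi(y)}{f}=f(y)$. For $f\in\cB$ and $y,y'\in\R^m$,
\begin{equation}\label{eq:pointwise}
\begin{aligned}
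\max\{\norm{\varphi(y)}_2,\ |f(y)|\}&\le2m+\norm y^2\:,\\
\max\{\norm{\varphi(y)-\varphi(y')}_2,\ |f(y)-f(y')|\}&\le\norm{y-y'}(\norm y+\norm{y'})\:.
\end{aligned}
\end{equation}
Put $\varphi_t=\varphi(y_t)$. The derivative of $\varphi$ at $y_t$ is the map $\sJ_t:\R^m\to\cP$ that sends $h$ to the polynomial with $\alpha=0$ and $M=\frac12(hy_t^\T+y_th^\T)$. It satisfies $\norm{\sJ_t}\le\sqrt2\norm{y_t}$ and $\sJ_t^*f=2M_fy_t$. Our main object is the centered empirical Gram operator
\begin{align}
\cZ f=\frac1T\sum_tf(y_t)\varphi_t-f\:. \label{eq:Z}
\end{align}
It has mean zero, and $\norm\cZ$ denotes its operator norm for $\norm\cdot_2$. Applying it to $f=1$ shows that $\Sh=\frac1T\sum_ty_ty_t^\T$ satisfies $\norm{\Sh-I}_F\le\sqrt2\norm\cZ$.

\begin{lem}\label{lem:good}
There is an open set $\cO\subset\R^{mT}$ with $\Pr(\omega\notin\cO)\le\delta/(2T)$ on which $\norm\cZ\lesssim m/\sqrt T$ and
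\begin{align}
\Norm{\sum_t\beta_ty_ty_t^\T}\lesssim m\max_t\beta_t+\sum_t\beta_t\quad\text{for all weights }\beta_t\ge0\:. \label{eq:weights}
\end{align}
In particular, $\max_t\norm{y_t}^2\lesssim m$ on $\cO$.
\end{lem}
\begin{proof}
For a unit vector $v$ and a set $I$ of times, $(v^\T y_t)_{t\in I}$ has covariance of norm at most $\kappa$. Apply (F1) with $s=m\log9+2|I|\log T+\log(4T/\delta)$, and take a union bound over $I$ and over the net in (F2). With probability at least $1-\delta/(4T)$, we get $\norm{\sum_{t\in I}y_ty_t^\T}\lesssim m+|I|$ for all $I$. Integrating this over the level sets $I=\{t:\beta_t>s\}$ gives \eqref{eq:weights}.

Next, let $q=\log(4T/\delta)$, and let $y'$ be an independent copy of $y$. By (F3),
\begin{align*}
\big\lVert\norm\cZ\big\rVert_{L^q}\le\frac\pi T\Big(\E\Norm{\sum_t(\sJ_ty_t')\otimes\varphi_t}^q\Big)^{1/q}\le\frac{\pi\sqrt\kappa}T\Big(\E\Norm{\sum_t(\sJ_th_t)\otimes\varphi_t}^q\Big)^{1/q}\:,
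\end{align*}
where the $h_t$ are independent standard Gaussian vectors. The second step is Jensen's inequality, since $\sqrt\kappa h$ has the law of $y'$ plus an independent centered Gaussian vector.

Given $y$, the last sum is a Gaussian matrix series. Its two variance operators are $\sum_t\norm{\varphi_t}_2^2\sJ_t\sJ_t^*$ and $\sum_t\norm{\sJ_t}_\HS^2\varphi_t\otimes\varphi_t$, where $\HS$ is the Hilbert--Schmidt norm. Both scalar weights are at most $Y^2$, with $Y=2m+\max_t\norm{y_t}^2$. Moreover,
\begin{align*}
\sum_t\norm{\sJ_t^*f}^2=4\sum_t\norm{M_fy_t}^2\le2T\norm\Sh\norm f_2^2\:.
\end{align*}
Hence both variance operators have norm at most $3TY^2(1+\norm\cZ)$. We have $\dim\cP\le T$, and $\norm Y_{L^{2q}}\le cmq$ by (F1). By (F4) and Cauchy--Schwarz, the finite number $z=\lVert\norm\cZ\rVert_{L^q}$ satisfies
\begin{align*}
z\le a\sqrt{1+z}\:,\qquad a=c\sqrt\kappa\,q^{3/2}m/\sqrt T\:.
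\end{align*}
Thus $z\le a+a^2\lesssim m/\sqrt T$. Markov's inequality gives $\norm\cZ\le ez$ with probability at least $1-\delta/(4T)$. Define $\cO$ by these finitely many bounds, with doubled constants and strict inequalities.
\end{proof}

Lemma~\ref{lem:good} gives $\tn{\cZ f}\lesssim m^{3/2}/\sqrt T$ for all $f\in\cB$. We now gain a factor $\sqrt m$ when $f$ is determined from the data by a fixed-point equation.

\begin{defn}
A map $\Psi:\cP^N\to\cB^N$ is \emph{$\Lambda$-regular} if there are numbers $\Lambda_{kj}\ge0$ with $\max_k\sum_j\Lambda_{kj}\le\Lambda$ such that $\norm{\Psi_k(X)-\Psi_k(X')}_2\le\sum_j\Lambda_{kj}\norm{X_j-X_j'}_2$ for all $k,X,X'$.
\end{defn}

\begin{prop}\label{prop:key}
There is a universal $c_0$ for which the following holds. Let $\lambda^{c_0}m/\sqrt T\le\theta\le1$, and let $\Psi$ be a deterministic $(1/\theta)$-regular map. With probability at least $1-\delta$, we have $\norm\cZ\le\theta/2$, the equations
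\begin{align}
X_k=\cZ\Psi_k(X)\:,\qquad k=1,\dots,N\:, \label{eq:fixed}
\end{align}
have a unique solution, and $\max_k\tn{X_k}\le\theta$.
\end{prop}
\begin{proof}
The exponents hidden by $\lesssim$ below do not depend on $c_0$. For large $c_0$ we have $\norm\cZ\le\theta/2$ on $\cO$. There \eqref{eq:fixed} is a $\frac12$-contraction for the norm $\max_k\norm{X_k}_2$. It has a unique solution $X(\omega)$, and $\norm{X_k}_2\le\sqrt{3m}$. On $\cO$, every $f\in\cB$ satisfies
\begin{align}
\max_t|f(y_t)|\lesssim m\:,\qquad\sum_tf(y_t)^2\le T(1+\norm\cZ)\norm f_2^2\le6mT\:. \label{eq:fbounds}
\end{align}

\emph{Step 1: the solution is Lipschitz.} Take $\omega,\omega'\in\cO$, mark the quantities at $\omega'$ with a prime, and put $h=y-y'$. For $f\in\cB$,
\begin{align*}
T(\cZ-\cZ')f=\sum_tf(y_t)(\varphi_t-\varphi_t')+\sum_t(f(y_t)-f(y_t'))\varphi_t'\:.
\end{align*}
The first sum has $\alpha=0$ and $M=\frac12\sum_tf(y_t)(h_ty_t^\T+y_t'h_t^\T)$. By \eqref{eq:weights}, \eqref{eq:fbounds}, and $T\ge m^2$,
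\begin{align*}
\Norm{\sum_tf(y_t)h_ty_t^\T}_F\le\norm h\,\Norm{\sum_tf(y_t)^2y_ty_t^\T}^{1/2}\lesssim\norm h\sqrt{m^3+mT}\lesssim\norm h\sqrt{mT}\:.
\end{align*}
The term containing $y_t'$ obeys the same bound, because \eqref{eq:weights} holds at $\omega'$ for arbitrary weights. Since $\norm{\cZ'}\le1$, the second sum has norm at most $\sqrt{2T}(\sum_t|f(y_t)-f(y'_t)|^2)^{1/2}$, which is $\lesssim\norm h\sqrt{mT}$ by \eqref{eq:pointwise}. The contraction property and $\norm h\le\sqrt\kappa\norm{\omega-\omega'}$ now give
\begin{align*}
\max_k\norm{X_k-X_k'}_2\le2\sup_{f\in\cB}\norm{(\cZ-\cZ')f}_2\le\ell\norm{\omega-\omega'}\:,\qquad\ell\lesssim\sqrt{m/T}\:.
\end{align*}
Extend each $X_k$ to an $\ell$-Lipschitz map on $\R^{mT}$ by Kirszbraun's theorem, and project it onto the ball $\norm\cdot_2\le\sqrt{3m}$. This does not change $X_k$ on $\cO$. Set $f_k=\Psi_k(X)$ everywhere. Then $f_k\in\cB$, and $f_k$ is Lipschitz in $\omega$ with constant $\ell/\theta\le1$. Both $X_k$ and $f_k$ are differentiable almost everywhere.

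\emph{Step 2: sensitivity to one direction.} Fix a unit $v\in\R^m$. We can write $a_t:=v^\T y_t=\ip{b_t}{\omega}$ for a deterministic unit vector $b_t$. Let $\partial_t$ denote differentiation in $\omega$ along $b_t$. Then $\partial_ty_s=\sC_{s-t}v$. For any $f\in\cB$,
\begin{align*}
(\partial_t\cZ)f=\frac1T\sum_s\Big(f(y_s)\,\sJ_s\sC_{s-t}v+2(y_s^\T M_f\sC_{s-t}v)\,\varphi_s\Big)\:.
\end{align*}
Take norms, sum over $t$, and put $j=s-t$. On $\cO$ this gives
\begin{align*}
\sum_t\norm{(\partial_t\cZ)f}_2\lesssim\sum_j\Big(\sqrt m\,\norm{\sC_j}\frac1T\sum_s|f(y_s)|+\frac mT\sum_s|y_s^\T M_f\sC_jv|\Big)\lesssim m\:.
\end{align*}
Here we used \eqref{eq:fbounds} and $\frac1T\sum_s|y_s^\T M_f\sC_jv|\le\norm\Sh^{1/2}\norm{\sC_j}$. Since $\cO$ is open, almost everywhere on $\cO$ we may differentiate \eqref{eq:fixed}:
\begin{align*}
\partial_tX_k=(\partial_t\cZ)f_k+\cZ\,\partial_tf_k\:,\qquad\norm{\partial_tf_k}_2\le\sum_j\Lambda_{kj}\norm{\partial_tX_j}_2\:.
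\end{align*}
So $H=\max_k\sum_t\norm{\partial_tX_k}_2$ satisfies $H\le\lambda^cm+H/2$. Therefore
\begin{align}
\sum_t\norm{\partial_tf_k}_2\le H/\theta\lesssim m/\theta\le\sqrt T\quad\text{almost everywhere on }\cO\:. \label{eq:influence}
\end{align}

\emph{Step 3: the mean.} Let $\psi(y)=(v^\T y)^2-1$, so that $\ip\psi f=2v^\T M_fv$. Fix $k$, write $M=M_{f_k}$, and define
\begin{align*}
U=\ip{\psi}{\cZ f_k}=\frac1T\sum_t(a_t^2-1)f_k(y_t)-2v^\T Mv\:.
\end{align*}
By (F5), $\E[(a_t^2-1)f_k(y_t)]=\E[a_t\,\partial_t(f_k(y_t))]$. Since $\partial_ty_t=v$, the product rule gives $\partial_t(f_k(y_t))=2v^\T My_t+\ip{\varphi_t}{\partial_tf_k}$. Thus $\E U=\E U'$, where
\begin{align*}
U'=2v^\T M(\Sh-I)v+\frac1T\sum_ta_t\ip{\varphi_t}{\partial_tf_k}\:.
\end{align*}
On $\cO$ we have $U=\ip\psi{X_k}$, and so
\begin{align*}
\E\ip\psi{X_k}=\E[U'\mathbf 1_{\cO}]+\E[(U'-U+\ip\psi{X_k})\mathbf 1_{\cO^c}]\:.
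\end{align*}
By Lemma~\ref{lem:good} and \eqref{eq:influence}, $|U'|\lesssim(1+\max_t|a_t|)m/\sqrt T$ on $\cO$, and $\E\max_t|a_t|\lesssim1$. Each of $U$, $U'$, and $\ip\psi{X_k}$ has second moment at most $cm^2$, by \eqref{eq:pointwise} and the global bounds at the end of Step~1. The last term is therefore at most $cm\sqrt{\Pr(\cO^c)}\le cm/\sqrt T$ in absolute value. We conclude that $|\E[v^\T M_{X_k}v]|\lesssim m/\sqrt T$.

\emph{Step 4: concentration.} The function $v^\T M_{X_k}v$ of $\omega$ is $\ell$-Lipschitz. Apply (F1), with a union bound over $k$ and over the net in (F2). With probability at least $1-\delta/2$,
\begin{align*}
\max_k\norm{M_{X_k}}\lesssim m/\sqrt T+\ell\sqrt{m+\log(4N/\delta)}\lesssim m/\sqrt T\:.
\end{align*}
On $\cO$ we also have $|\alpha_{X_k}|/\sqrt m\le\norm{X_k}_2/\sqrt m\le\sqrt3\norm\cZ\lesssim m/\sqrt T$. The claim follows for large $c_0$.
\end{proof}

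\subsection{Application to LSTD-Q}

From now on we scale states and inputs so that $\sigma_w=1$, which does not change \eqref{eq:lstdq}. We put $\lambda=\Gamma\log(NT/\delta)$ and again write $a\lesssim b$ for $a\le\lambda^cb$. The letter $\gamma$ denotes a quantity $\Gamma^c$ that may change between occurrences, while $\gamma_0,\gamma_1$ are fixed quantities of this form. In a smallness hypothesis, $1/\gamma$ has a sufficiently large exponent.

Let $\cK$ be the set of stabilizing $K$ with $V_K\preceq(1+\Gamma^2)V_\star$. Since $\Gamma^{-1}I\preceq V_\star\preceq\Gamma I$, it contains every stabilizing $K$ with $\norm{V_K}\le\Gamma$. For $K\in\cK$, the Lyapunov equation gives $K^\T RK\preceq V_K$ and $L_K^\T V_KL_K\preceq(1-\frac1{2\Gamma^4})V_K$. Hence
\begin{align}
\norm K\le\gamma\:,\quad\norm{Q_K}\le\gamma\:,\quad\norm{L_K^j}^2\le2\Gamma^4\Big(1-\frac1{2\Gamma^4}\Big)^j\:. \label{eq:stable}
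\end{align}
In particular $\dlyap(L_K,\cdot)$ has norm at most $\gamma$, for both the operator and the Frobenius norm.

Consider a rollout with $\Kp\in\cK$, and write $\eta_t=\sigma\zeta_t$. The stationary state covariance $P$ satisfies $I\preceq P\preceq\gamma I$. We use the coordinates
\begin{align*}
g_t=(P^{-1/2}x_t,\zeta_t)\:,\quad y_t=(g_t,w_t)\:,\quad z_t=Wg_t\:,\quad W=\begin{bmatrix}P^{1/2}&0\\\Kp P^{1/2}&\sigma I\end{bmatrix}\:.
\end{align*}
Here $m=2n+d\le3n$, $\norm W\le\gamma$, and $\Sigma_z=WW^\T$. Let $\bar y_t$ be the stationary copy of $y_t$ driven by the same noise from an independent state $\bar x_0\sim\cN(0,P)$. Define $\cZ$ and $\bar\cZ$ by \eqref{eq:Z} from $y$ and $\bar y$ respectively.

\begin{cor}\label{cor:rollout}
Condition on an initial state with $\norm{x_0}^2\lesssim n$. Let $\theta=\lambda^{c_1}n/\sqrt T$ for a large universal $c_1$, and suppose that $\theta\le1$. Let $\Psi$ be a deterministic $(1/\theta)$-regular map with at most $N+1$ coordinates. With probability at least $1-\delta/(4N)$:
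\begin{enumerate}[(i)]
\item $\norm\cZ\le3\theta/4$, and $\norm{(\cZ-\bar\cZ)f}_2\le\theta^2\tn f$ for all $f\in\cP$;
\item the equations \eqref{eq:fixed} have a unique solution, and $\max_k\tn{X_k}\le2\theta$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $L=L_{\Kp}$. We have $\bar y_t\sim\cN(0,I)$. For $j\ge1$, the only nonzero block row of $\E[\bar y_{t+j}\bar y_t^\T]$ is $P^{-1/2}L^{j-1}[\,LP^{1/2},\ \sigma B,\ I\,]$. So \eqref{eq:mixing} holds with $\kappa\le\gamma$. Apply Proposition~\ref{prop:key} to $\bar y$ with failure probability $\delta/(8N)$, and call the solution $\bar X$. Outside another event of that probability, $\max_t\norm{\bar y_t}\lesssim\sqrt n$.

The difference $h_t=y_t-\bar y_t=(P^{-1/2}L^t(x_0-\bar x_0),0,0)$ then satisfies $\sum_t\norm{h_t}\lesssim\sqrt n$. By \eqref{eq:pointwise}, both $\norm{\cZ-\bar\cZ}$ and $\sup_{f\in\cB}\norm{(\cZ-\bar\cZ)f}_2$ are $\lesssim T^{-1}\sum_tn^{3/2}\norm{h_t}\lesssim n^2/T$. For large $c_1$ they are at most $\theta^2/4$. This proves (i) and makes \eqref{eq:fixed} a contraction. Finally,
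\begin{align*}
X_k-\bar X_k=(\cZ-\bar\cZ)\Psi_k(X)+\bar\cZ(\Psi_k(X)-\Psi_k(\bar X))
\end{align*}
gives $\max_k\norm{X_k-\bar X_k}_2\le\theta^2/2$, which proves (ii).
\end{proof}

We keep this value of $\theta$ from here on. For symmetric matrices $D$ and $V$, define two polynomials in $y=(g,w)$, with $z=Wg$:
\begin{align*}
p_D=z^\T Dz\:,\qquad\xi_V=2w^\T V\Theta z+w^\T Vw-\tr V\:.
\end{align*}
They lie in $\cP$, and $\tn{\xi_V}\le\gamma\norm V$ and $\norm{\xi_V}_2\le\gamma\norm V_F$. We measure $D$ by $|D|:=\tn{p_D}$, which is at least $\norm{W^\T DW}$. Let $E=\left[\begin{smallmatrix}0\\I_d\end{smallmatrix}\right]$ and $\chi_K=1+\norm{K-\Kp}/\sigma$. For $K\in\cK$ we have $\chi_K\le\gamma/\sigma$. Since $W^{-1}E=E/\sigma$, and $W^{-1}F_K$ has blocks $P^{-1/2}$ and $(K-\Kp)/\sigma$,
\begin{align}
\norm D\le\frac\gamma{\sigma^2}|D|\:,\qquad\norm{E^\T DF_K}\le\frac{\chi_K}\sigma|D|\:,\qquad\norm{F_K^\T DF_K}\le\chi_K^2|D|\:. \label{eq:blocks}
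\end{align}
The same bounds hold with Frobenius norms on the left and $\norm{p_D}_2$ in place of $|D|$.

Let $\Pi$ be the orthogonal projection of $\cP$ onto $\cP_0=\{p_D:D=D^\T\}$. Then $\Pi\xi_V=0$, since $\xi_V$ has mean zero given $g$. Let $M_{11}$ be the block of $M_f$ belonging to $g$. The normal equations for $\Pi f=g^\T\Delta g$ read $2\Delta+(\tr\Delta)I=2M_{11}+\alpha_fI$, so
\begin{align*}
\Delta=M_{11}+\frac{\alpha_f-\tr M_{11}}{n+d+2}I\:,\qquad\tr\Delta=\frac{(n+d)\alpha_f+2\tr M_{11}}{n+d+2}\:.
\end{align*}
It follows that $\tn{\Pi f}\le3\tn f$.

We next introduce the value and $Q$-matrices for the stage cost $C+D$, and a residual:
\begin{align*}
V(K,D)&=\dlyap(L_K,F_K^\T(C+D)F_K)\:,\qquad Q(K,D)=C+D+\Theta^\T V(K,D)\Theta\:,\\
f(K,D)&=\xi_{V(K,D)}-p_D\:.
\end{align*}
By \eqref{eq:stable} and \eqref{eq:blocks}, there is a $\gamma_0$ such that for all $K\in\cK$,
\begin{align}
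\norm{f(K,D)-f(K,D')}_2\le\gamma_0\chi_K^2\norm{p_D-p_{D'}}_2\:,\qquad\tn{f(K,D)}\le\gamma_0\ \text{ if }|D|\le\chi_K^{-2}\:. \label{eq:flip}
\end{align}

\begin{lem}\label{lem:identity}
Let $K\in\cK$. The matrix $\Qh=Q(K,D)$ solves \eqref{eq:lstdq} if and only if
\begin{align}
p_D=\Pi\cZ f(K,D)\:. \label{eq:identity}
\end{align}
If $\gamma_0\chi_K^2\norm\cZ<1$, then \eqref{eq:lstdq} is nonsingular.
\end{lem}
\begin{proof}
We have $F_K^\T Q(K,D)F_K=V(K,D)$. Hence the affine map $D\mapsto Q(K,D)$ on symmetric matrices is injective, and so bijective. Substituting $x_{t+1}=\Theta z_t+w_t$ shows that the bracket in \eqref{eq:lstdq} equals $-f(K,D)(y_t)$. So \eqref{eq:lstdq} says that $\Pi(I+\cZ)f(K,D)=0$. This is \eqref{eq:identity}, because $\Pi f(K,D)=-p_D$. Under the last hypothesis, \eqref{eq:identity} is a contraction on $\cP_0$ by \eqref{eq:flip}, so it has exactly one solution.
\end{proof}

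To put \eqref{eq:identity} in the form \eqref{eq:fixed}, we truncate. For $b>0$ and $X\in\cP$, let $\mathsf D_b(X)$ be the matrix $D$ for which $p_D$ is the $\norm\cdot_2$-nearest point to $\gamma_0X$ in the closed convex set $\{p_D:|D|\le b\}$. This nearest point is a $\gamma_0$-Lipschitz function of $X$. Since the set lies in $\cP_0$,
\begin{align}
3\gamma_0\tn X\le b\quad\Longrightarrow\quad p_{\mathsf D_b(X)}=\gamma_0\Pi X\ \text{ and }\ |\mathsf D_b(X)|\le3\gamma_0\tn X\:. \label{eq:inactive}
\end{align}

\begin{prop}\label{prop:single}
Fix $K\in\cK$ and an initial state with $\norm{x_0}^2\lesssim n$, and suppose that $\chi_K^2\theta\le1/\gamma$. With probability at least $1-\delta/(4N)$, the system \eqref{eq:lstdq} is nonsingular and its solution is $Q(K,D)$ with $|D|\le6\gamma_0\theta$.
\end{prop}
\begin{proof}
Take $b=\chi_K^{-2}$ and
\begin{align}
\Psi(X)=f(K,\mathsf D_b(X))/\gamma_0\:. \label{eq:psi}
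\end{align}
By \eqref{eq:flip}, $\Psi$ maps into $\cB$ and is $\gamma_0\chi_K^2$-regular. Corollary~\ref{cor:rollout} gives $X=\cZ\Psi(X)$ with $\tn X\le2\theta$. As $6\gamma_0\theta\le b$, \eqref{eq:inactive} shows that $D=\mathsf D_b(X)$ solves \eqref{eq:identity} and has $|D|\le6\gamma_0\theta$. Now apply Lemma~\ref{lem:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lstdq}]
By (F1), $\norm{x_0}^2\lesssim n$ with probability at least $1-\delta/2$. Apply Proposition~\ref{prop:single} with $K=\Ke$. Both bounds follow from \eqref{eq:blocks}, $\norm{W^\T DW}\le|D|$, and
\[
\Qh-Q_K=D+\Theta^\T\dlyap(L_K,F_K^\T DF_K)\Theta\:.\qedhere
\]
\end{proof}

\section{Analysis for LSPI}\label{sec:lspi}

By Lemma~\ref{lem:identity}, LSPI is exact policy iteration with a stage cost that changes at each step. We study this iteration for arbitrary small perturbations, then bound the perturbations that LSPI produces, and finally prove the lower bound. Throughout, $\Kp=K_0$, so that $\chi=\chi_{K_\star}$, and $e_k=\norm{K_k-K_\star}$.

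\subsection{Exact Policy Iteration with Perturbed Costs}

Define the update $\sU(K,D)=G(\Proj_{\mu_0}Q(K,D))$. Since $E^\T QF_{G(Q)}=0$, any two positive definite matrices satisfy
\begin{align}
G(Q')-G(Q)=-(Q'_{22})^{-1}E^\T(Q'-Q)F_{G(Q)}\:. \label{eq:G}
\end{align}

\begin{lem}\label{lem:step}
Let $K,K'\in\cK$ be at distances $e,e'$ from $K_\star$, and let $\norm D,\norm{D'}\le\beta\le\mu/2$.
\begin{enumerate}[(a)]
\item $\mu e^2\le\norm{V_K-V_\star}\le\gamma e^2$.
\item $Q(K,D)\succeq\frac\mu2I$. The projection moves $Q(K,D)$ by at most $\norm D$ in operator norm, and does not move it if $\mu_0\le\mu/2$. Moreover, $\norm{\sU(K,D)-G(Q_K)}\le\gamma\beta$.
\item In both the operator and the Frobenius norm,
\begin{align*}
\norm{V(K',D')-V(K,D)}\le\gamma(e+e'+\beta)\norm{K'-K}+\gamma\norm{D'-D}\:.
\end{align*}
In the Frobenius norm, the same bound holds for $\sU(K',D')-\sU(K,D)$.
\end{enumerate}
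\end{lem}
\begin{proof}
Completing the square gives $V_K-V_\star=\dlyap(L_K,(K-K_\star)^\T(Q_\star)_{22}(K-K_\star))$, which implies (a).

For (b), $C+D\succeq0$ gives $V(K,D)\succeq0$, and hence $Q(K,D)\succeq(\mu-\norm D)I$. The projection raises the eigenvalues below $\mu_0$ to $\mu_0$ and keeps the others. The last claim follows from \eqref{eq:G} and $\norm{Q(K,D)-Q_K}\le\gamma\beta$.

For (c), let $\Xi=(K'-K)^\T E^\T Q(K,D)(F_K+F_{K'})/2$. Subtracting the two Lyapunov equations gives
\begin{align*}
V(K',D')-V(K,D)=\dlyap\big(L_{K'},\ \Xi+\Xi^\T+F_{K'}^\T(D'-D)F_{K'}\big)\:.
\end{align*}
We have $E^\T Q_\star F_\star=0$, and $\norm{Q(K,D)-Q_\star}\le\gamma(e+\beta)$ by (a). Therefore $\norm{E^\T Q(K,D)(F_K+F_{K'})}\le\gamma(e+e'+\beta)$, which proves the bound for $V$. It passes to $Q$ by definition. It then passes to $\sU$ by \eqref{eq:G}, because the projection is nonexpansive in Frobenius norm.
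\end{proof}

\begin{prop}\label{prop:global}
For any radius $r=\Gamma^{-c}$ there are $\beta_0=1/\gamma$ and $N_0=O(\Gamma^2\log\Gamma)$ with the following property. If $K_{j+1}=\sU(K_j,D_j)$ with $\norm{D_j}\le\beta_0$ for all $j<k$, then $K_k\in\cK$. If in addition $k\ge N_0$, then $e_k\le r$.
\end{prop}
\begin{proof}
Suppose that $V_K\preceq(1+s)V_\star$ with $0\le s\le\Gamma^2$. Let $\bar K=G(Q_K)$ and $V^+=F_{\bar K}^\T Q_KF_{\bar K}$. As $\bar K$ is greedy, $V^+\preceq V_K$ and
\begin{align*}
V^+\preceq F_\star^\T Q_KF_\star=V_\star+L_\star^\T(V_K-V_\star)L_\star\preceq\big(1+(1-\Gamma^{-2})s\big)V_\star\:.
\end{align*}
The last step uses $L_\star^\T V_\star L_\star\preceq V_\star-S$. Let $K'=\sU(K,D)$ with $\norm D\le\beta_0$. By Lemma~\ref{lem:step}(b), with $\tau=\gamma\beta_0^2$,
\begin{align*}
F_{K'}^\T CF_{K'}+L_{K'}^\T V^+L_{K'}\preceq F_{K'}^\T Q_KF_{K'}=V^++(K'-\bar K)^\T(Q_K)_{22}(K'-\bar K)\preceq V^++\tau S\:.
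\end{align*}
Choose $\beta_0$ so that $2\Gamma^2\tau\le1$. This Lyapunov inequality shows that $K'$ is stabilizing and that $(1-\tau)V_{K'}\preceq V^+$. Hence $V_{K'}\preceq(1+s')V_\star$ with $s'=(1-\Gamma^{-2})s+2\Gamma^2\tau\le\Gamma^2$. By induction all iterates lie in $\cK$. Unrolling the recursion and using Lemma~\ref{lem:step}(a) gives $e_k^2\le\Gamma^4\exp(-k/\Gamma^2)+2\Gamma^6\tau$. This is at most $r^2$ for suitable $\beta_0$ and $k\ge N_0$.
\end{proof}

We also need a local recursion. Put $\nu=\chi/\sigma$ if $\mu_0\le\mu/2$, and $\nu=1/\sigma^2$ otherwise. In both cases $\nu\le\gamma/\sigma^2$. Let $K\in\cK$, $e=\norm{K-K_\star}$, $\norm D\le\mu/2$, and $|D|\le\sigma^2$. Lemma~\ref{lem:step}(a), \eqref{eq:blocks}, and $\chi_K\le\chi+e/\sigma$ give
\begin{align}
\norm{V(K,D)-V_\star}\le\gamma(e^2+\chi^2|D|)\:,\qquad\tn{f(K,D)-\xi_\star}\le\gamma(e^2+|D|/\sigma^2)\:, \label{eq:near}
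\end{align}
where $\xi_\star=\xi_{V_\star}$. Furthermore,
\begin{align}
E^\T(Q(K,D)-Q_\star)F_\star=E^\T DF_\star+B^\T(V(K,D)-V_\star)L_\star\:. \label{eq:grad}
\end{align}
By \eqref{eq:blocks}, \eqref{eq:near}, and $\chi\le\gamma/\sigma$, this has norm at most $\gamma(e^2+\chi|D|/\sigma)$. If $\mu_0>\mu/2$, the projection adds at most $\gamma|D|/\sigma^2$. So \eqref{eq:G} gives $\norm{\sU(K,D)-K_\star}\le\gamma(e^2+\nu|D|)$. Consequently there is a $\gamma_1$ such that, for all $a\ge0$,
\begin{align}
|D|\le a+\sigma^2e^2\quad\Longrightarrow\quad\norm{\sU(K,D)-K_\star}\le\gamma_1(e^2+\nu a)\:. \label{eq:local}
\end{align}

We now fix the constants. Enlarge $\gamma_1$ so that it also serves in Lemma~\ref{lem:step}(c), and set $r=1/(6\gamma_1)$. Take $\beta_0$ and $N_0$ from Proposition~\ref{prop:global}. Decrease $\beta_0$ so that $\beta_0\le\min\{r,\mu/2\}$, and so that $\norm{Q(K,D)-Q_K}\le\mu$ whenever $K\in\cK$ and $\norm D\le\beta_0$. Finally, choose $b=\sigma^2/\gamma$ so that $|D|\le b$ implies $\norm D\le\beta_0$ and $|D|\le\chi_K^{-2}$ for all $K\in\cK$.

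\subsection{Approximate Policy Iteration}

\begin{prop}\label{prop:perturb}
Suppose that $\sqrt\Upsilon\,\theta\le\sigma^2/\gamma$. With probability at least $1-\delta/2$, for every $k<N$ we have $K_k\in\cK$ and $\Qh_k=Q(K_k,D_k)$, where $D_k$ solves \eqref{eq:identity} and
\begin{align*}
|D_k|\le b\:,\qquad|D_k|\le12\gamma_0\theta+\sigma^2e_k^2\:.
\end{align*}
The same holds conditionally on any initial state with $\norm{x_0}^2\lesssim n$.
\end{prop}
\begin{proof}
The state $x_t$ is $L_{K_0}^tx_0$ plus a centered Gaussian vector with covariance at most $P$. So outside an event of probability $\delta/4$, every rollout starts from a state of squared norm $\lesssim n$. There are three cases.

\emph{Case 1: $\mathsf{LSPIv2}$.} Given the past, $K_k$ is fixed and the noise of the next rollout is fresh. If $K_k\in\cK$, Proposition~\ref{prop:single} gives $|D_k|\le6\gamma_0\theta\le b$ with conditional probability at least $1-\delta/(4N)$. Proposition~\ref{prop:global} then gives $K_{k+1}\in\cK$. The claim follows by induction and a union bound.

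\emph{Case 2: $\mathsf{LSPIv1}$ with $\Upsilon=e^{c'\Gamma^2\log^2\Gamma}$.} For $X=(X_0,\dots,X_{N-1})\in\cP^N$, define $K_0(X)=K_0$ and
\begin{align*}
D_k(X)=\mathsf D_b(X_k)\:,\quad K_{k+1}(X)=\sU(K_k(X),D_k(X))\:,\quad\Psi_k(X)=f(K_k(X),D_k(X))/\gamma_0\:.
\end{align*}
These maps are deterministic. Proposition~\ref{prop:global} applies for every $X$, so $\Psi_k(X)\in\cB$ by \eqref{eq:flip}. For two arguments $X,X'$, Lemma~\ref{lem:step}(c) gives
\begin{align*}
\norm{K_{k+1}-K_{k+1}'}_F\le\rho_k\norm{K_k-K_k'}_F+\gamma_1\norm{D_k-D_k'}_F\:,
\end{align*}
with $\rho_k=\gamma$ for $k<N_0$ and $\rho_k=3r\gamma_1=1/2$ for $k\ge N_0$. Therefore
\begin{align*}
\norm{K_k-K_k'}_F\le\gamma_1(2\gamma)^{N_0}\sum_{j<k}2^{-(k-1-j)}\norm{D_j-D_j'}_F\:.
\end{align*}
Also $\norm{D_j-D_j'}_F\le\gamma\sigma^{-2}\norm{X_j-X_j'}_2$. Using Lemma~\ref{lem:step}(c) once more for $V(K_k,D_k)$, we find that $\Psi$ is $\gamma^{N_0}\sigma^{-2}$-regular. For large $c'$ we have $\gamma^{N_0}\le\sqrt\Upsilon$, so $\Psi$ is $(1/\theta)$-regular.

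Corollary~\ref{cor:rollout} yields a solution $X$ with $\tn{X_k}\le2\theta$. By \eqref{eq:inactive}, each $D_k(X)$ solves \eqref{eq:identity} for $K_k(X)$, and $|D_k(X)|\le6\gamma_0\theta$. By Lemma~\ref{lem:identity}, the system \eqref{eq:lstdq} is nonsingular for all $K\in\cK$. Induction on $k$ shows that the $K_k(X)$ are the iterates of the algorithm.

\emph{Case 3: $\mathsf{LSPIv1}$ with $\Upsilon=n$.} Apply Corollary~\ref{cor:rollout} to the constant map $\xi_\star/\gamma_0$. It gives $\norm\cZ\le\theta$ and $\tn{\cZ\xi_\star}\le2\gamma_0\theta$. Comparing the two norms,
\begin{align}
\tn{\cZ f}\le3\sqrt n\,\theta\,\tn f\quad\text{for all }f\in\cP\:. \label{eq:uniform}
\end{align}
For every $K\in\cK$, consider the map \eqref{eq:psi} with the present $b$. The equation $X=\cZ\Psi(X)$ is a contraction, and its solution has $\tn X\le3\sqrt n\,\theta\le b/(3\gamma_0)$. By \eqref{eq:inactive} and Lemma~\ref{lem:identity}, LSTD-Q returns $Q(K,D)$ with $|D|\le b$, simultaneously for all $K\in\cK$. So the iterates stay in $\cK$. Now \eqref{eq:identity}, \eqref{eq:near}, and \eqref{eq:uniform} give
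\begin{align*}
|D_k|\le6\gamma_0\theta+\gamma\sqrt n\,\theta\,(e_k^2+|D_k|/\sigma^2)\le6\gamma_0\theta+\tfrac12(\sigma^2e_k^2+|D_k|)\:,
\end{align*}
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lspi}]
The condition on $T$ implies the hypothesis of Proposition~\ref{prop:perturb}, and we work on its event. By Proposition~\ref{prop:global}, all iterates lie in $\cK$, and $s_k=\gamma_1e_k$ satisfies $s_{N_0}\le1/4$. By \eqref{eq:local}, $s_{k+1}\le s_k^2+a$ with $a=12\gamma_0\gamma_1^2\nu\theta\le1/4$. Using $s_{k+1}\le2\max\{s_k^2,a\}$, induction gives $s_{N_0+j}\le\max\{2a,\frac12 2^{-2^j}\}$. Thus
\begin{align}
e_k\le\gamma\nu\theta+2^{-2^{k-N_0}}\:,\qquad N_0\le k\le N\:. \label{eq:final}
\end{align}
Taking $k=N$ proves \eqref{eq:main} and \eqref{eq:refined}.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
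We linearize the last update and bound its linear term from below. Work on the event of Proposition~\ref{prop:perturb}. Let $K=K_{N-1}$, $D=D_{N-1}$, $\Qh=Q(K,D)$, and $f=f(K,D)$, and let $\cZ,\bar\cZ$ refer to the last rollout. By \eqref{eq:final} and the choice of $N$, we have $e_{N-1}\le\gamma\chi\theta/\sigma$. It follows that $|D|\le\gamma\theta$, and \eqref{eq:near} gives $\tn{f-\xi_\star}\le\gamma\theta/\sigma^2$.

\emph{Step 1: linearization.} We claim that, outside a further event of probability $\delta/4$,
\begin{align}
\tn{\cZ(f-\xi_\star)}\le\gamma\sqrt\Upsilon\,\theta^2/\sigma^2\:. \label{eq:second}
\end{align}
In Case~3 this follows from \eqref{eq:uniform}. In Cases~1 and~2, $f=\gamma_0\Psi_{\mathrm{last}}(X)$. Here $\Psi$ is the $\gamma\sqrt\Upsilon\sigma^{-2}$-regular map used for the last rollout, $\Psi_{\mathrm{last}}$ is its last coordinate, and $X$ solves \eqref{eq:fixed}. In Case~1 we condition on the earlier rollouts. Append to $\Psi$ one more coordinate, the nearest point in $\cB$ to
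\begin{align*}
(\gamma_0\Psi_{\mathrm{last}}(X)-\xi_\star)/b'\:,\qquad b'=\gamma\sqrt\Upsilon\,\theta/\sigma^2\:.
\end{align*}
If this last $\gamma$ is large, the enlarged map is $(1/\theta)$-regular and $(f-\xi_\star)/b'\in\cB$. By uniqueness, the original coordinates of the solution do not change. The new coordinate is $\cZ(f-\xi_\star)/b'$, so Corollary~\ref{cor:rollout}(ii) proves \eqref{eq:second}.

Define $\Dl$ by $p_{\Dl}=\Pi\bar\cZ\xi_\star$. By \eqref{eq:identity}, \eqref{eq:second}, and Corollary~\ref{cor:rollout}(i), $|D-\Dl|\le\gamma\sqrt\Upsilon\theta^2/\sigma^2$. Define a linear map $\cL:\cP_0\to\R^{d\times n}$ by
\begin{align*}
\cL p_{D'}=E^\T D'F_\star+B^\T\dlyap(L_\star,F_\star^\T D'F_\star)L_\star\:.
\end{align*}
By \eqref{eq:blocks}, $\norm{\cL p_{D'}}\le\gamma\chi|D'|/\sigma$. The projection in the algorithm is inactive, so \eqref{eq:G} and \eqref{eq:grad} give
\begin{align*}
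\Qh_{22}(K_N-K_\star)=-\cL p_D-B^\T(V(K,D)-V(K_\star,D))L_\star\:.
\end{align*}
By Lemma~\ref{lem:step}(c), the last term has norm at most $\gamma(e_{N-1}+\norm D)e_{N-1}\le\gamma\chi\theta^2/\sigma^3$. Hence
\begin{align}
\norm{\Qh_{22}(K_N-K_\star)+\cL p_{\Dl}}\le\gamma\sqrt\Upsilon\,\chi\theta^2/\sigma^3\:. \label{eq:remainder}
\end{align}

\emph{Step 2: the linear term.} For $h\in\cP_0$ we have $\ip h{p_{\Dl}}=\frac1T\sum_th(\bar y_t)\xi_\star(\bar y_t)$. The factor $h(\bar y_t)$ does not involve $w_t$. Given the history before $w_t$ is drawn, $\xi_\star(\bar y_t)$ has mean zero and variance at least $2\norm{V_\star}_F^2\ge2\mu^2n$. The summands are therefore orthogonal, and $\E\ip h{p_{\Dl}}^2\ge2\mu^2n\norm h_2^2/T$. Summing over the entries of $\cL$ gives
\begin{align*}
\E\norm{\cL p_{\Dl}}_F^2\ge2\mu^2n\norm\cL_\HS^2/T\:.
\end{align*}
The variable $\norm{\cL p_{\Dl}}_F^2$ is a Gaussian polynomial of degree at most $8$. By (F6), with probability at least $0.95$,
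\begin{align}
\norm{\cL p_{\Dl}}\ge\frac{\norm{\cL p_{\Dl}}_F}{\sqrt d}\ge\frac1\gamma\sqrt{\frac n{dT}}\,\norm\cL_\HS\:. \label{eq:anti}
\end{align}

For $Y\in\R^{d\times n}$, let $\cR Y\in\cP_0$ be the quadratic form $2(u-K_\star x)^\T Yx$. Its matrix $D'$ satisfies $F_\star^\T D'F_\star=0$ and $E^\T D'F_\star=Y$. So $\cL\cR$ is the identity, and $dn=\tr(\cL\cR)\le\norm\cL_\HS\norm\cR_\HS$. Under the stationary Gaussian law,
\begin{align*}
\norm\cR_\HS^2=4\,\E\big[\norm{u-K_\star x}^2\norm x^2\big]\le12\,\E\norm{u-K_\star x}^2\,\E\norm x^2\le\gamma\,dn\,\sigma^2\chi^2\:.
\end{align*}
Thus $\norm\cL_\HS\ge\sqrt{dn}/(\gamma\sigma\chi)$, and the right side of \eqref{eq:anti} is at least $n/(\gamma\sigma\chi\sqrt T)$. The condition on $T$ makes the right side of \eqref{eq:remainder} at most half of this. Since $\norm{\Qh_{22}}\le\gamma$, the first claim follows.

\emph{Step 3: the example.} Here $K_\star=L_\star=0$, $V_\star=I$, $V_{K_0}=\frac32I$, and $\mu=\frac12$. Also $Q_\star=\diag(I,\frac32I)\succeq2\mu I$. Since $Q_{K_k}\succeq Q_\star$, the choice of $\beta_0$ gives $\Qh_k\succeq\mu I$. So on our event all levels $\mu_0\le\mu$ produce the same iterates.

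For symmetric $Y$, now take $\cR Y=(u-K_0x)^\T Y(u-K_0x)=\sigma^2\zeta^\T Y\zeta$. Then $\cL\cR Y=-Y/2$ and $\norm\cR_\HS^2=\sigma^4\E\norm\zeta^4\le3\sigma^4n^2$. Taking the trace over symmetric matrices gives $n(n+1)/4\le\norm\cL_\HS\norm\cR_\HS$, so $\norm\cL_\HS\ge n/(7\sigma^2)$. Substituting in \eqref{eq:anti} proves the second claim.
\end{proof}

\section{Analysis for Adaptive LSPI}\label{sec:adaptive}

In this section $T$ is the horizon and $\lambda=\Gamma\log(T/\delta)$, so $N\lesssim1$. We apply Theorem~\ref{thm:lspi} to each epoch that ends by time $T$, conditionally on its starting state, with $2\Gamma$ in place of $\Gamma$ and failure probability $\delta/(4T)$. Proposition~\ref{prop:perturb} permits this conditioning. Such an epoch has $NT_i\le T$, so its $\Ot(1)$ factors are at most $\lambda^c$, with $c$ independent of the exponent in $\Tm$. The constant in $N$ is chosen so that $N\ge N_0+\log_2\log_2T$, with $N_0$ computed from $2\Gamma$.

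\begin{prop}\label{prop:invariant}
With probability at least $1-\delta/2$, we have $\norm{z_t}^2\lesssim n$ for all $t<T$, and every controller played satisfies
\begin{align}
\norm{V_{K^{(i)}}}\le2\Gamma\:,\qquad\norm{K^{(i)}-K_\star}\le2\Gamma\sigma_i\:. \label{eq:invariant}
\end{align}
\end{prop}
\begin{proof}
By (F1), outside an event of probability $\delta/4$, the quantities $\norm{x_0}^2$, $\norm{w_t}^2$, and $\norm{\zeta_t}^2$ are at most $c\lambda n$ for all $t<T$. Suppose that epoch $i$ starts at time $s$ and satisfies \eqref{eq:invariant}. By \eqref{eq:stable}, during this epoch
\begin{align*}
\norm{x_{s+j}}\le\norm{L_{K^{(i)}}^j}\norm{x_s}+\gamma\sqrt{\lambda n}\:,
\end{align*}
and $\norm{L_{K^{(i)}}^{j}}\le1/2$ for $j\ge\Tm$. So $\norm{z_t}^2\le\gamma\lambda n$ for as long as \eqref{eq:invariant} has held, and the same bound applies to the first state of the next epoch.

For $i=0$, \eqref{eq:invariant} holds because $\mu\norm K^2\le\norm{V_K}$ gives $\norm{K_0},\norm{K_\star}\le\Gamma$. Suppose that it holds up to epoch $i$. Then $\chi\le1+2\Gamma$ in that epoch, and the burn-in condition is met because $T_i\sigma_i^4=\Tm$. By \eqref{eq:refined},
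\begin{align*}
\norm{K^{(i+1)}-K_\star}\le\lambda^c\frac n{\sigma_i\sqrt{T_i}}+\frac1T\le2\lambda^c\frac n{\sqrt{\Tm}}\,\sigma_i\:.
\end{align*}
For a large exponent in $\Tm$, this is at most $\sigma_{i+1}/\gamma$ for any prescribed $\gamma$. The output lies in the set $\cK$ defined with $2\Gamma$, so Lemma~\ref{lem:step}(a) gives $\norm{V_{K^{(i+1)}}}\le\norm{V_\star}+1\le2\Gamma$. A union bound over the epochs completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We use the standard decomposition of regret by deviations from the optimal input (cf.\ \cite{faradonbeh20}). Let $v_t=u_t-K_\star x_t$ and $\xi_t=2w_t^\T V_\star\Theta z_t+w_t^\T V_\star w_t-\tr V_\star$. Since $J_\star=\tr V_\star$, completing the square gives
\begin{align*}
c_t-J_\star=v_t^\T(Q_\star)_{22}v_t+x_t^\T V_\star x_t-x_{t+1}^\T V_\star x_{t+1}+\xi_t\:.
\end{align*}
Hence $\mathsf{Regret}(T)\le\Gamma\norm{x_0}^2+\sum_t\xi_t+\gamma\sum_t\norm{v_t}^2$. We work on the event of Proposition~\ref{prop:invariant}, where the first term is $\lesssim n$.

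Stop the martingale $\sum_t\xi_t$ when the bound on $\norm{z_t}$ first fails. Its increments then have conditional subexponential norm at most $c(\norm{V_\star\Theta z_t}+\norm{V_\star}_F)\lesssim\sqrt n$. Bernstein's inequality gives $\sum_t\xi_t\lesssim\sqrt{nT}$ outside an event of probability $\delta/4$.

Finally, condition on the history at the start $s$ of an epoch $i$ that satisfies \eqref{eq:invariant}. During this epoch,
\begin{align*}
v_t=(K^{(i)}-K_\star)L_{K^{(i)}}^{t-s}x_s+\tilde v_t\:,
\end{align*}
where $\tilde v_t\in\R^d$ is centered Gaussian with covariance at most $\gamma\sigma_i^2I$. The squared norms of the first term sum to $\lesssim n$ in each epoch, and there are at most $1+\log_2T$ epochs. By (F1), outside an event of probability $\delta/4$, we have $\norm{\tilde v_t}^2\lesssim d\sigma_i^2$ at all times in all epochs. A time $t$ in epoch $i$ satisfies $t+1\le N\Tm2^{i+1}$, so $\sigma_i^2\le\sqrt{2N\Tm/(t+1)}\lesssim n/\sqrt{t+1}$. Summing over $t$ gives $\sum_t\norm{v_t}^2\lesssim nd\sqrt T$. Undoing the scaling multiplies all costs by $\sigma_w^2$.
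\end{proof}

\section{Useful Gaussian Results}\label{sec:facts}

We record the standard results used above. Here $\omega,\omega'$ are independent standard Gaussian vectors.
\begin{enumerate}[(F1)]
\item If $h$ is real-valued and $\ell$-Lipschitz, then $\Pr(|h(\omega)-\E h(\omega)|>s)\le2e^{-s^2/(2\ell^2)}$. If $g\sim\cN(0,\Sigma)$ in $\R^k$, then $\Pr(\norm g^2>\norm\Sigma(2k+3s))\le e^{-s}$.
\item There is a set of at most $9^m$ unit vectors in $\R^m$ such that every symmetric $M$ satisfies $\norm M\le2\max_v|v^\T Mv|$, with the maximum taken over this set.
\item (Maurey and Pisier \cite{pisier86}.) If $h$ is a polynomial map into a finite-dimensional normed space and $q\ge1$, then $\E\norm{h(\omega)-\E h(\omega)}^q\le(\pi/2)^q\,\E\norm{\mathrm{D}h(\omega)[\omega']}^q$.
\item (Tropp \cite{tropp12}.) Let $B_i$ be fixed $k\times k$ matrices, and let $v=\max\{\norm{\sum_iB_iB_i^\T},\norm{\sum_iB_i^\T B_i}\}$. Then $\Pr(\norm{\sum_i\omega_iB_i}\ge s)\le2ke^{-s^2/(2v)}$. By integration, $(\E\norm{\sum_i\omega_iB_i}^q)^{1/q}\le c\sqrt{qv}$ for $q\ge\max\{1,\log(2k)\}$.
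\item Let $b$ be a unit vector and $a=\ip b\omega$. If $h$ is locally Lipschitz, and $h$ and its gradient grow at most polynomially, then $\E[(a^2-1)h]=\E[a\,\partial_bh]$. This is Gaussian integration by parts applied to $ah$.
\item (Carbery and Wright \cite{carbery01}.) If $h$ is a nonzero polynomial of degree at most $k$, then $\Pr(|h(\omega)|\le s\,\E|h(\omega)|)\le cks^{1/k}$ for all $s>0$.
\end{enumerate}

\end{document}
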